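# What the exact likelihood does to a monotone thinning curve under Ornstein–Uhlenbeck errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ice accumulation model of Srivastava and Sengupta has a monotone thinning function and Ornstein–Uhlenbeck errors sampled at interval $n^{-\kappa}$. It is fitted by a least squares criterion that ignores the dependence. We determine, for every $\kappa\in(0,1)$, what happens when the exact likelihood is used instead. The fit always diverges at both ends of the core. In mean square it loses the least squares rate for $\kappa>1/4$ and is inconsistent for $\kappa\ge1/2$. At an interior depth it is equivalent to least squares for $\kappa\le2/5$. For $2/5<\kappa\le2/3$ it behaves like a kernel smoother, although no smoothing is imposed, and it beats the cube root rate up to $\kappa=4/7$. For $\kappa>2/3$ it diverges along a cotangent curve that does not depend on the true function. All the limits have explicit constants.

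## 1 Introduction

The layers of an ice sheet thin as they are buried, so the apparent accumulation rate (AAR) read from a core tends to fall with age. Srivastava and Sengupta (2023) describe the AAR at two Antarctic sites as the product of a temperature factor and an unknown decreasing function. Their residuals are strongly correlated, and they model the errors as samples of an Ornstein–Uhlenbeck (OU) process at an interval $\rho_n$ that shrinks with the sample size $n$. This error model enters their standard errors but not their fit, which uses the pool-adjacent-violators algorithm (PAVA). They leave open whether the dependence can be exploited to gain efficiency.

We ask what the exact Gaussian likelihood of this model does to the thinning curve. In a linear model, using the true covariance can only help. Under a monotonicity constraint the answer depends on the exponent in $\rho_n=n^{-\kappa}$, as Table 1 shows.

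**Table 1.** Order of the error of the likelihood estimator, for a smooth, strictly monotone curve and a known temperature effect. The effective sample size is $N=n\rho_n$. For PAVA both errors are $O_P(N^{-1/3})$ for every $\kappa$.

| Range | Error at an interior depth | Limit | Root mean squared error |
|---|---|---|---|
| $0<\kappa\le1/4$ | $N^{-1/3}$ | Chernoff | $O_P(N^{-1/3})$ |
| $1/4<\kappa\le2/5$ | $N^{-1/3}$ | Chernoff | $n^{\kappa-1/2}$ |
| $2/5<\kappa\le6/11$ | $n^{-(2-\kappa)/8}(\log n)^{1/8}$ | normal | $n^{\kappa-1/2}$ |
| $6/11<\kappa\le2/3$ | $n^{3\kappa/2-1}(\log n)^{-1/2}$ | smoothing bias | $n^{\kappa-1/2}$ |
| $2/3<\kappa<1$ | $n^{3\kappa/2-1}(\log n)^{-1/2}$ | cotangent | $n^{\kappa-1/2}$ |

The limit theory of isotonic regression under dependence (Anevski and Hössjer, 2006; Zhao and Woodroofe, 2012; Bagchi, Banerjee and Stoev, 2016) concerns the unweighted criterion. Wang, Meyer and Opsomer (2013) do use an autoregressive covariance in a shape-constrained fit, but within a spline space and for a fixed error process. The spiking of PAVA at the boundary is well known (Wu, Meyer and Opsomer, 2015). That spike stays within the range of the data, whereas the one found here leaves it by a power of $n$. Chatterjee (2014) showed, with a specially built convex set, that a constrained Gaussian likelihood can be rate suboptimal. Here this happens for the ordinary monotone cone.

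The closest work in technique is that of Tantiyaswasdikul and Woodroofe (1994) and Pal and Woodroofe (2007), who add a roughness penalty to isotonic regression. They characterize the fit by a nonlinear second order equation and approximate it through a Green's function, and we borrow both ideas. In their problem the penalty supplies the smoothing. In ours the unconstrained optimum interpolates the data, and the smoothing arises from the interaction of the constraint with the largest innovations. We know of no earlier limit theory for the isotonic likelihood estimator when the correlation tends to one.

Section 2 sets out the model and the two estimators. Section 3 states the results, Section 4 relates them to the two Antarctic cores, and Section 5 discusses their scope. The proofs are in the supplementary material.

## 2 The model and the two methods

Rescale depth to $[0,1]$ and put $t_i=i/n$. The logarithm of the AAR follows
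$$y_i=\log(1+\gamma_0x_i)-f_0(t_i)-\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Here $x_i$ is the temperature and $f_0(t)=-\log g_0(z(t))$, where $z$ is age and $g_0$ is the decreasing function of Srivastava and Sengupta. Thus $f_0$ is non-decreasing. The errors are symmetric, so their sign is only a convenience.

Given an estimate $\hat\gamma$, form the adjusted responses $r_i=\log(1+\hat\gamma x_i)-y_i$. For a candidate $f_1\le\dots\le f_n$ write $e_i=r_i-f_i$. The PAVA estimator $\bar f$ minimizes $\sum e_i^2$.

Equally spaced OU samples form a Gaussian autoregression with some coefficient $\phi$, which we treat as known. The likelihood estimator $\hat f$ minimizes $(1-\phi^2)e_1^2+\sum_{i\ge2}(e_i-\phi e_{i-1})^2$ over the same monotone sequences. After division by $(1-\phi)^2$, this criterion is
$$\sum_{i=1}^ne_i^2+\mu(e_1^2+e_n^2)+\lambda\sum_{i=1}^{n-1}(e_{i+1}-e_i)^2,\qquad \mu=\frac{\phi}{1-\phi},\quad\lambda=\frac{\phi}{(1-\phi)^2}.\tag{2}$$
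It is strictly convex, so $\hat f$ is unique. We write $\hat f(t)=\hat f_{\lceil nt\rceil}$, and likewise $\bar f(t)$ and $r(t)$. We put $\|f\|_n^2=n^{-1}\sum_if(t_i)^2$.

## 3 Limiting behaviour of the estimators

**Assumption 1.** We have $x_i=x(t_i)$, and the functions $x$ and $f_0$ are Lipschitz. The parameter $\gamma_0$ and the estimate $\hat\gamma$ lie in a compact set $\Gamma$ on which $1+\gamma x(t)$ is bounded below by a positive constant.

**Assumption 2.** We have $\varepsilon_i=\varepsilon(i\rho_n)$, where $\varepsilon(\cdot)$ is a centred stationary Gaussian process with covariance $\frac{\sigma^2}{2\beta}e^{-\beta|t-t'|}$, and $\rho_n=n^{-\kappa}$ with $0<\kappa<1$. Thus $\phi=e^{-\beta\rho_n}$.

The estimate $\hat\gamma$ may depend on the data in any way. In particular, Assumption 1 covers joint maximum likelihood estimation of $\gamma_0$ and $f_0$.

Let $\xi$ be standard normal and put $\Psi(u)=\frac12E(\xi-u)_+^2$. Define $u_\star$ and $C_\star$ by
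$$u_\star=\sqrt{2\Psi(u_\star)},\qquad C_\star=2\int_{u_\star}^\infty\sqrt{2\Psi(u)}\,du .$$
Numerically, $u_\star\approx0.47$ and $C_\star\approx0.80$.

**Theorem 1.** *Under Assumptions 1 and 2, the following limits hold in probability.*

*(i) $\sqrt{\rho_n}\,\hat f_1\to-u_\star\sigma/\beta$ and $\sqrt{\rho_n}\,\hat f_n\to u_\star\sigma/\beta$.*

*(ii) $n\rho_n^2\,\|\hat f-\bar f\|_n^2\to C_\star\sigma^2/\beta^3$.*

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\hat\gamma=\gamma_0$, then $\|\bar f-f_0\|_n=O_P(N^{-1/3})$. The same bound holds for $\hat f$ if and only if $\kappa\le1/4$. For $\kappa>1/4$,*
$$n^{1-2\kappa}\|\hat f-f_0\|_n^2\to C_\star\sigma^2/\beta^3\quad\text{in probability}.$$

*(ii) If $\kappa\ge1/2$, then $\hat f$ is inconsistent in $\|\cdot\|_n$ for every choice of $\hat\gamma$.*

To leading order, this loss comes from thin layers at the two ends. For the error at an interior point $t_0\in(0,1)$, we use one more assumption.

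**Assumption 3.** We have $\hat\gamma=\gamma_0$, and $f_0\in C^3[0,1]$ with $f_0'>0$ on $[0,1]$.

Let $\mathcal Z$ have Chernoff's distribution. This is the law of the minimizer of $W(v)+v^2$ for a two-sided standard Brownian motion $W$.

**Theorem 2.** *Under Assumptions 1–3 with $\kappa\le2/5$, we have $N^{1/3}\{\hat f(t_0)-\bar f(t_0)\}\to0$ in probability, and*
$$N^{1/3}\{\hat f(t_0)-f_0(t_0)\}\Rightarrow\{4\sigma^2f_0'(t_0)/\beta^2\}^{1/3}\mathcal Z .$$
*For $\bar f$, this limit law holds for every $\kappa\in(0,1)$.*

Beyond $\kappa=2/5$ the two estimators separate. Define $h_n>0$ by
$$h_n^2=\frac{\sigma}{\beta^2f_0'(t_0)}\cdot\frac{n^{3\kappa/2-1}}{\sqrt{(2-\kappa)\log n}} .$$

**Theorem 3.** *Under Assumptions 1–3 with $2/5<\kappa\le2/3$, there are standard normal variables $Z_n$ such that*
$$\hat f(t_0)-f_0(t_0)=h_n^2f_0''(t_0)+\frac{\sigma}{2\beta\sqrt{Nh_n}}Z_n+o_P\Big(h_n^2+\frac1{\sqrt{Nh_n}}\Big).$$

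This is the expansion of a kernel estimator with kernel $\frac12e^{-|v|}$ and bandwidth $h_n$. The normal term dominates for $\kappa\le6/11$. At $\kappa=6/11$ the rate is $N^{-2/5}(\log n)^{1/8}$. For all $\kappa\in(2/5,4/7]$ the error is $o_P(N^{-1/3})$. So for $1/2\le\kappa\le4/7$, the likelihood estimator converges faster than PAVA at every interior point and yet is inconsistent in mean square.

The last regime does not need Assumption 3.

**Theorem 4.** *Under Assumptions 1 and 2 with $\kappa>2/3$,*
$$n^{1-3\kappa/2}\sqrt{\log N}\;\hat f(t)\to-\frac{\pi\sigma}{\beta^2}\cot(\pi t)$$
*in probability, uniformly on compact subsets of $(0,1)$.*

An exact identity, Lemma 1 below, explains these results informally. At each step, $\hat f$ rises by the excess of the observed increment over a threshold, and the threshold is proportional to the cumulative residual. The positive increments of the noise add up to order $n\sqrt{\rho_n}$, so the fit can stay bounded only if the threshold lies far in the Gaussian tail. Building up that threshold requires large residuals at the ends. In the interior, the slope of the fit responds exponentially to the threshold, and this feedback acts as a smoother.

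## 4 Implications for the Lake Vostok and EPICA Dome C data

The working values of Srivastava and Sengupta are $\kappa=0.45$ for Lake Vostok and $\kappa=0.26$ for EPICA Dome C. Both exceed $1/4$, so Corollary 1 supports their use of least squares for the curve as a whole. The two values lie on opposite sides of $2/5$.

With their estimates of $\beta$ and $\sigma$, the leading term $u_\star\sigma/(\beta\sqrt{\rho_n})$ of Theorem 1 is about $0.18$ at Lake Vostok and $0.27$ at EPICA Dome C. This corresponds to inflating $g_0$ at the top of the core by about 20% and 31%. The thinning factor is normalized by that value, so it would inherit the distortion at every depth. These figures only evaluate an asymptotic formula. We have not refitted the data or run simulations.

## 5 Discussion

The exact likelihood never improves on the mean square bound $N^{-1/3}$ of PAVA for $\kappa\geq 1/4$, and for smaller $\kappa$ the two fits differ by $o_P(N^{-1/3})$. At interior points it gives a polynomial gain for $2/5<\kappa<4/7$, with no tuning parameter. Since the covariance is taken as known, none of its failures can be blamed on a poor estimate of $\beta$.

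The results have three limitations. First, Theorems 2 and 3 take the temperature effect as known, and we make no claim about the likelihood estimate of $\gamma_0$. Second, we optimize over all monotone sequences, as PAVA does. The consistency theory of Srivastava and Sengupta uses a compact class, whose bounds would become active in the likelihood fit. Third, some remainders are smaller than the leading terms only by powers of $\log n$, so the limits may be approached slowly.

## Supplementary material

## 6 Proofs of the theorems

Write $L=\log n$ and $\rho=\rho_n$. The positive constants $c$ and $C$ are non-random, do not depend on $n$, and may change from line to line. Bounds on random quantities are uniform over the stated ranges and hold with probability tending to one.

The errors satisfy $\varepsilon_{j+1}=\phi\varepsilon_j+\tau\xi_j$, where the $\xi_j$, $j\in\mathbb Z$, are independent standard normal and $\tau^2=\sigma^2(1-\phi^2)/(2\beta)\sim\sigma^2\rho$. Put
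$$s=\frac{\lambda\tau}{n}\sim\frac{\sigma}{\beta^2}n^{3\kappa/2-1},\qquad\Lambda=\frac n{\sqrt\lambda}\sim\beta N,\qquad\text{so that}\quad s\Lambda=\tau\sqrt\lambda\sim\frac{\sigma}{\beta\sqrt\rho}.\tag{S.1}$$
Let $X_j=(r_{j+1}-r_j)/\tau$. The sequence $r_i-\varepsilon_i$ is bounded and has increments $O(1/n)$, uniformly in $\hat\gamma\in\Gamma$. Gaussian tail bounds therefore give
$$\max_i|r_i|+\max_j|X_j|\le C\sqrt L,\qquad\max_j|X_j-\xi_j|\le C\sqrt{\rho L}.\tag{S.2}$$

Let $\psi(u)=E(\xi-u)_+=-\Psi'(u)$ and $\bar\Phi(u)=\Pr(\xi>u)=-\psi'(u)$. For each of $\bar\Phi$, $\psi$ and $\Psi$, the negative logarithmic derivative is asymptotic to $u$ as $u\to\infty$. It therefore lies between $c$ and $C(2+u)$ on $[-1,\infty)$. We use these facts freely.

Extend the step functions $r$ and $\hat f$ as constants to $[-\mu/n,1+\mu/n]$, and set
$$Y(t)=\int_{-\mu/n}^tr,\qquad F(t)=\int_{-\mu/n}^t\hat f,\qquad U=\frac{Y-F}{s}.$$
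A subscript $j$ denotes evaluation at $t_j$. Let $\bar F$ be the greatest convex minorant of $Y$ on $[0,1]$. Its left derivative is $\bar f$, and $|\bar f|\le\max_i|r_i|$ (Robertson, Wright and Dykstra, 1988, Chapter 1).

We also use a stretched coordinate $w\in[0,\Lambda]$, with
$$P(w)=-\frac{F(w/\Lambda)}{s},\qquad p(w)=-\frac{\hat f(w/\Lambda)}{s\Lambda}.$$
Then $P$ is concave with slope $p$. Since $\mu/\sqrt\lambda=\sqrt\phi$, we have $P(0)=\sqrt\phi\,p(0)$.

The reflection $r_i\mapsto-r_{n+1-i}$ preserves the optimization problem, the law of the errors and the bounds on $r_i-\varepsilon_i$. It sends $U(t)$ to $U(1-t)$. Each statement about the left end therefore has a counterpart at the right end.

### Proof of Theorem 1

Let $T=L^2$ and $\tilde p(w)=p(0)-\int_0^w\psi(P)$. By Lemma 3 below, $|p-\tilde p|\le n^{-c}$ on $[0,3T]$. The derivative of $\tilde p^2-2\Psi(P)$ is $2\psi(P)(p-\tilde p)$. Hence $p^2-2\Psi(P)$ is constant on $[0,3T]$ up to $O(n^{-c})$.

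To find the constant, note that $P$ is concave and $|P|\le C\sqrt L$ on $[0,3T]$. So $|p|\le CL^{-3/2}$ on $[T,2T]$. It follows that $\int_T^{2T}\psi(P)\le CL^{-3/2}$, and hence $\Psi(P)\le C\psi(P)\le CL^{-7/2}$ at some point of $[T,2T]$. The constant is therefore $O(L^{-3})$. Since $p\ge p(T)\ge-CL^{-3/2}$ on $[0,T]$, we obtain
$$p=\sqrt{2\Psi(P)}+O(L^{-3/2})\quad\text{on }[0,T].\tag{S.3}$$

*Part (i).* At $w=0$, (S.3) reads $P(0)=\sqrt{2\Psi(P(0))}+o(1)$. The function $u-\sqrt{2\Psi(u)}$ has slope at least one, so $P(0)$ and $p(0)$ tend to $u_\star$. Part (i) follows from (S.1) and reflection. By Lemma 3 we also have
$$U(0)\to u_\star,\qquad U(1)\to u_\star.\tag{S.4}$$

*Part (ii).* At $w=T$, (S.3) gives $\Psi(P(T))\to0$, so $P(T)\to\infty$. Concavity gives $\int_0^T|p|\le C\sqrt L$. Multiplying (S.3) by $p$ and integrating,
$$\int_0^Tp^2=\int_{P(0)}^{P(T)}\sqrt{2\Psi(u)}\,du+O(1/L)\to C_\star/2 .$$
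Let $J=[T/\Lambda,1-T/\Lambda]$. Adding the two ends,
$$\int_{[0,1]\setminus J}\hat f^2=(C_\star+o(1))\,s^2\Lambda,\qquad s^2\Lambda\sim\frac{\sigma^2}{\beta^3n\rho^2}.\tag{S.5}$$
The integral of $\bar f^2$ over the same set is at most $CL^3/\Lambda=o(s^2\Lambda)$.

On $J$, monotonicity gives $|\hat f|\le Cs\Lambda L^{-3/2}$ almost everywhere. Integrating by parts and using Lemma 1,
$$\int_J(\bar f-\hat f)^2\le4\sup|\bar F-F|\,\big(Cs\Lambda L^{-3/2}+\sup|\bar f|\big)\le Cs\sqrt L\,\big(s\Lambda L^{-3/2}+\sqrt L\big).$$
This is $o(s^2\Lambda)$, which proves (ii). ∎

**Lemma 1.** *The function $U$ is non-negative and vanishes at $-\mu/n$ and $1+\mu/n$, and*
$$\hat f_{j+1}-\hat f_j=\tau(X_j-U_j)_+,\qquad1\le j\le n-1.\tag{S.6}$$
*Moreover, $0\le\bar F-F\le Cs\sqrt L$ on $[0,1]$.*

*Proof.* Let $e=r-\hat f$. Adding a constant to $\hat f$ is always feasible, which gives $U(1+\mu/n)=0$.

Now lower $\hat f_1,\dots,\hat f_j$ by a common amount. Half the derivative of (2) in this direction is
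$$nsU_j-\lambda(e_{j+1}-e_j)=\lambda\{\tau U_j-\tau X_j+\hat f_{j+1}-\hat f_j\}.$$
It is non-negative, and it vanishes if $\hat f_{j+1}>\hat f_j$. This is (S.6), which can also be written as $e_{j+1}-e_j=\tau\min(X_j,U_j)$.

If $U$ had a negative minimum, it would be attained at some $t_j$ with $1\le j\le n-1$ and $e_j\le0\le e_{j+1}$. This contradicts the last identity. So $F\le Y$, and $F\le\bar F$ because $F$ is convex.

Extend $\bar F$ linearly to the larger interval, where $\bar F\le Y+2\mu\max_i|r_i|/n$. At a kink of $F$, (S.6) gives $U_j<X_j$. Since $\mu/n=o(s)$, (S.2) shows that $\bar F-F\le Cs\sqrt L$ at all kinks of $F$ and at both ends. Between these points $\bar F-F$ is convex, so the bound holds throughout. ∎

**Lemma 2.** *Simultaneously for all intervals $I\subset\{1,\dots,n-1\}$, all $u\ge-1$ and all $\delta\in(0,1]$,*
$$\Big|\sum_{j\in I}(\xi_j-u)_+-|I|\psi(u)\Big|\le\delta|I|\psi(u)+CL/\delta .$$

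*Proof.* We have $\psi(u+v)\le\psi(u)e^{-cv}$ for $v\ge0$. Hence, for $k\ge2$,
$$E(\xi-u)_+^k=k(k-1)\int_0^\infty v^{k-2}\psi(u+v)\,dv\le k!\,C^k\psi(u).\tag{S.7}$$
For fixed $I$ and $u$, Bernstein's inequality bounds the deviation by $C\{\sqrt{|I|\psi(u)L}+L\}$ outside an event of probability $n^{-5}$.

Take a union bound over $I$ and over a grid of mesh $1/n$ in $[-1,L]$. The sum and its mean are $n$-Lipschitz in $u$, so the bound extends to all of $[-1,L]$. For $u>L$ the sum vanishes and $n\psi(u)\le1$. The inequality between the arithmetic and geometric means gives the stated form. ∎

**Lemma 3.** *Let $S=3L^2$. If $\kappa>2/3$, one may also take $S=\Lambda$. For every sufficiently small fixed $c>0$, we have on $[0,S]$*
$$|P(w)-U(w/\Lambda)|\le n^{-c},\qquad-n^{-c}\le P\le C\sqrt L,\qquad|p|\le C\sqrt L .$$
*Moreover, for $0\le w\le w'\le S$,*
$$\Big|p(w)-p(w')-\int_w^{w'}\psi(P)\Big|\le n^{-c}\int_w^{w'}\psi(P)+\rho n^{5c}(1+w'-w).$$

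*Proof.* Put $\delta=n^{-2c}$. By (S.1) and (S.2),
$$\frac{|Y(w/\Lambda)|+|\bar F(w/\Lambda)|}{s}\le C\sqrt{\rho L}\,(1+w).$$
For small $c$ this is at most $\delta$ on $[0,S]$. When $S=\Lambda$, this uses $\sqrt\rho\,\Lambda\asymp n^{1-3\kappa/2}$. The bounds on $P$ now follow from Lemma 1. They give $p(0)\le C\sqrt L$, and reflection gives $p(\Lambda)\ge-C\sqrt L$. This bounds the monotone function $p$.

By (S.6), $p$ drops at the point $j/\sqrt\lambda$ by
$$\lambda^{-1/2}\big(\xi_j-P(j/\sqrt\lambda)+O(\delta)\big)_+ .$$
Take an interval $J$ of length at most $\delta$. It contains $\sqrt\lambda|J|+O(1)$ such points. Their thresholds lie between two constants that differ by $O(\delta\sqrt L)$, and $\psi$ changes by a factor $1+O(\delta L)$ over that range. Apply Lemma 2 at both constants. The drop of $p$ over $J$ is then
$$(1+O(\delta L))\int_J\psi(P)+O(\rho L/\delta).$$
Summing over at most $1+(w'-w)/\delta$ such intervals proves the lemma. ∎

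### Proof of Corollary 1

Let $\hat\gamma=\gamma_0$. For $k\ge i$, the min-max formula for isotonic regression gives
$$\bar f_i\le f_0(t_k)+\max_{j\le i}\frac{\varepsilon_j+\dots+\varepsilon_k}{k-j+1}.$$
Write $\varepsilon_l=\tau\sum_{m\ge0}\phi^m\xi_{l-1-m}$. Averages of independent, identically distributed variables form a reversed martingale. By the inequalities of Minkowski and Doob, the maximum has $L^2$ norm at most
$$\frac{2\tau}{(1-\phi)\sqrt{k-i+1}}\le \frac{C}{\sqrt{\rho(k-i+1)}}.$$
Take $k=\min(n,i+\lceil nN^{-1/3}\rceil)$, argue symmetrically from below, and sum over $i$. This gives $E\|\bar f-f_0\|_n^2\le C(N^{-2/3}+L/N)$.

Now $n^{2\kappa-1}=O(N^{-2/3})$ if and only if $\kappa\le1/4$, so part (i) follows from Theorem 1(ii). Part (ii) follows from (S.5), because $f_0$ is bounded. ∎

### Proof of Theorem 2

Let $G(t)=\int_0^tf_0$. Take a two-sided Brownian motion $W$ with $\sqrt n\{W(t_j)-W(t_{j-1})\}=\xi_j$, and put
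$$B=\nu W,\qquad\nu=\frac{\tau}{(1-\phi)\sqrt n}\sim\frac{\sigma}{\beta\sqrt N}.$$
Summing the autoregression gives $(1-\phi)\sum_{i=1}^j\varepsilon_i=\tau\sum_{i=1}^j\xi_i+\varepsilon_1-\varepsilon_{j+1}$. Together with the Brownian modulus of continuity, this yields on $[0,1]$
$$Y=G+B+O(\sqrt L/N),\qquad|B(t)-B(t')|\le C\nu\sqrt{L(|t-t'|+1/n)}.\tag{S.8}$$

Let $\ell=N^{-1/3}$ and $n'=\lfloor\sigma^2/(\beta\nu)^2\rfloor\sim N$. Sampling $W$ on the grid $i/n'$ shows that $Y$ is within $o(\ell^2)$ of the cumulative sum diagram $Y^\circ$ of $n'$ independent normal observations with means $f_0(i/n')$ and variance $\sigma^2/\beta^2$. Let $F^\circ$ be the greatest convex minorant of $Y^\circ$.

We use the following classical result, which is contained in Theorem 1 and Corollary 1 of Zhao and Woodroofe (2012, arXiv version). The process
$$v\mapsto\ell^{-2}\{F^\circ(t_0+\ell v)-Y^\circ(t_0)-f_0(t_0)\ell v\}$$
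converges in law, uniformly on compact sets, to the greatest convex minorant of $(\sigma/\beta)W(v)+f_0'(t_0)v^2/2$. The slope of this minorant at zero has the law stated in the theorem.

The limiting minorant is almost surely differentiable at zero, since its kinks form a countable set with a shift-invariant law. Suppose a convex function differs from $F^\circ$ by a constant plus $o_P(\ell^2)$ on every window $|t-t_0|\le C\ell$. Bounding slopes by difference quotients shows that its slope at $t_0$ is within $o_P(\ell)$ of the slope of $F^\circ$.

This applies to $\bar F$ for every $\kappa$. By Lemma 1 it applies to $F$ when $\kappa<2/5$, because then $s\sqrt L=o(\ell^2)$.

It remains to treat $\kappa=2/5$, where $s\asymp\ell^2$ and $\tau\asymp\ell$. By (S.8),
$$Y(t')-Y(t)-f_0(t)(t'-t)\ge c(t'-t)^2-C\ell^{3/2}\sqrt{L|t'-t|}-o(\ell^2)\ge-C\ell^2L .$$
So $\bar F$ is within $C\ell^2L$ of $Y$, and by Lemma 1 so is $F$. Difference quotients of step $\ell$ then give
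$$|\hat f-f_0|+|\bar f-f_0|\le C\ell L\quad\text{on }[\ell,1-\ell].\tag{S.9}$$
Hence both $F$ and $\bar F$ have kinks in each of the intervals $t_0\pm[\ell L^2,2\ell L^2]$. Let $J=\{t:|t-t_0|\le2\ell L^2\}$. By (S.8) and (S.9), $U$ oscillates by $o(1)$ on subintervals of $J$ of length $\ell L^{-3}$.

Define $v_n\asymp\sqrt L$ by $n\ell\,\psi(v_n)=1$, and fix $\eta>0$. Suppose $U\le v_n-2\eta$ somewhere in $J$. By (S.6) and Lemma 2, $\hat f$ then rises over an adjoining interval of length $\ell L^{-3}$ by at least $\tau(cL^{-3}e^{\eta v_n/2}-CL)$. This contradicts (S.9), so $U>v_n-2\eta$ on $J$.

In the other direction, a union bound gives $\xi_j\le v_n+\eta$ for all $t_j\in J$. By (S.6), $U\le v_n+2\eta$ at every kink of $F$ in $J$.

Thus $F+sv_n-\bar F\ge-2\eta s$ at the kinks of $F$ in $J$. At the kinks of $\bar F$ in $J$, where $\bar F=Y$, we have $F+sv_n-\bar F\le2\eta s$. Each function is convex and is linear between its own kinks. Therefore $|F+sv_n-\bar F|\le2\eta s$ for $|t-t_0|\le\ell L^2$. Since $\eta$ is arbitrary, the theorem follows. ∎

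### Proof of Theorem 3

We keep $G$, $B$ and $\nu$ from (S.8). For a sequence $v$, write $\partial v_j=n(v_j-v_{j-1})$ and $\partial^2v_j=n^2(v_{j+1}-2v_j+v_{j-1})$.

*Step 1: centring the threshold.* Define $u(t)$ by $n\tau\psi(u(t))=f_0'(t)$. Then $u(t)\sim\sqrt{(2-\kappa)L}$ uniformly. With $q=\bar\Phi/\psi$ we have $u'=-f_0''/\{f_0'q(u)\}$. Since $q(u)\sim u$ and $q'(u)=O(u^2)$, it follows that $|u'|+|u''|\le C/\sqrt L$.

Define $h$, $\alpha$ and $\theta$ by
$$h^{-2}=n\tau\bar\Phi(u(t_0))/s,\qquad\alpha=\nu h^{-3/2},\qquad\theta=\alpha L+h^2 .$$
Then
$$h\sim h_n,\qquad h^2\asymp s/\sqrt L,\qquad-su'(t_0)=h^2f_0''(t_0).$$
Since $\kappa>2/5$, we have $\alpha\asymp(Nh^3)^{-1/2}=O(n^{-c})$. Since $\kappa\le2/3$, we have $h\le CL^{-1/4}$. The identity $\nu^2=s\tau/\phi$ gives
$$\tau/h\asymp\alpha^2/\sqrt L,\qquad nh\bar\Phi(u(t))\asymp L/\alpha^2,\qquad\sqrt L/N=O(n^{-c}\alpha h^2).\tag{S.10}$$

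Put $V=F-G+su$, and define $\omega_j$ by $X_j-U_j=\xi_j-u_j+\omega_j/s$. By (S.2), (S.8) and (S.10),
$$V_j-B_j=s(u_j-U_j)+O(n^{-c}\alpha h^2),\qquad\omega_j=V_j-B_j+O(n^{-c}\alpha h^2).\tag{S.11}$$
Equation (S.6) becomes
$$\partial^2V_j=\zeta_j+R_j(\omega_j)+O(h^2),\qquad1\le j\le n-1,$$
where
$$\zeta_j=n\tau\{(\xi_j-u_j)_+-\psi(u_j)\},\qquad R_j(\omega)=n\tau\int_0^{\omega/s}\mathbf 1\{\xi_j>u_j-v\}\,dv .$$

Let $b_j(a)=(n\tau/s)\mathbf 1\{\xi_j>u_j-ah^2/s\}$. The function $R_j$ is non-decreasing, and $R_j(\omega)\ge b_j(-1)\omega$ for $\omega\ge0$. For $0<|\omega|\le ah^2$, the ratio $R_j(\omega)/\omega$ lies between $b_j(-a)$ and $b_j(a)$.

Fix a non-random sequence $a=a_n\in[-1,1]$. Then
$$Eb_j(a)=h^{-2}e^{O(|a|+|t_j-t_0|)},\qquad\sum_{j\in I}b_j(a)=(1+O(\sqrt\alpha))\sum_{j\in I}Eb_j(a)\tag{S.12}$$
for all index intervals with $|I|\ge nh\alpha$. The second relation follows from Chernoff's bound and a union bound, since by (S.10) the expected number of non-zero terms is at least $cL/\alpha$.

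*Step 2: a linear approximation.* Let $K$ be the probability mass function on $\mathbb Z$ proportional to $e^{-|i|/m}$, where $2n^2h^2\{\cosh(1/m)-1\}=1$. Then $m\sim nh$, and $(1-h^2\partial^2)K$ is the unit mass at zero. Set $\zeta_j=0$ outside $\{1,\dots,n-1\}$ and define
$$A=K*(B-h^2\zeta),\qquad\text{so that}\quad\partial^2A=(A-B)/h^2+\zeta .$$

The variables $(K*B-B)_j$ are centred normal with variance $O(\alpha^2h^4)$. The variables $\partial(K*B)_j=\nu\sqrt n\,(K*\xi)_j$ are centred normal with variance
$$\nu^2n\sum_iK_i^2\sim\frac{\nu^2}{4h}=\frac{\alpha^2h^2}{4}.\tag{S.13}$$
Both $K_i$ and $h\,\partial K_i$ are $O(e^{-|i|/m}/m)$, and $\operatorname{Var}\zeta_j\le2n^2\tau^2\Psi(u_j)\le Cn\tau/\sqrt L$. By (S.10),
$$\operatorname{Var}\{h(\partial K*\zeta)_j\}=O(\alpha^2/L).\tag{S.14}$$
Bernstein's inequality with (S.7) bounds $K*\zeta$ and $h\,\partial K*\zeta$ uniformly by $C(\sqrt{\tau L/h}+\tau L/h)=o(\alpha L)$. Consequently
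$$|A_j-B_j|\le\theta h^2/2,\qquad|\partial A_j|\le\theta h,\qquad0\le j\le n.$$

Let $D=V-A$. For some constant $C_1$,
$$|\omega_j-D_j|\le\theta h^2,\qquad|\partial^2D_j-R_j(\omega_j)|\le C_1\theta .\tag{S.15}$$
More precisely,
$$\Xi_j:=\partial^2D_j-D_j/h^2=R_j(\omega_j)-\omega_j/h^2+O(h^2+n^{-c}\alpha).\tag{S.16}$$

*Step 3: a first bound on $D$.* Fix $0<d<\min(t_0,1-t_0)$. We show that, for a large constant $C_2$,
$$|D_j|\le C_2\theta h^2\quad\text{whenever }t_j\in[d,1-d].\tag{S.17}$$
Let $k=\lceil nh\rceil$.

Suppose that $D_j\ge C_2\theta h^2$ at such an index. We may assume $\partial D_j\ge0$, since otherwise the same argument runs leftwards from $j-1$. As long as $D_i\ge\theta h^2$, (S.15) gives $\partial^2D_i\ge-C_1\theta$. By induction, $D_i\ge D_j-3C_1\theta h^2$ and $\omega_i\ge D_j/2$ for $j\le i\le j+2k$. On this range, therefore,
$$\partial^2D_i\ge b_i(-1)D_j/2-C_1\theta .$$
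By (S.12), the sum of $b_i(-1)/n$ over the first $k$ of these indices is at least $c/h$. Summing the last inequality once and then twice, with $C_2$ large, gives
$$\partial D_{j+2k}\ge0,\qquad D_{j+2k}\ge(1+c)D_j .$$
This step can be repeated at least $c/h$ times, so $\max D\ge\theta h^2e^{c/h}$. But $U\ge0$ and (S.11) give $\max D\le CLh^2$. The two bounds are incompatible, because $\theta\ge h^2$ and $h\le CL^{-1/4}$.

Suppose next that $D_j\le-C_2\theta h^2$, and assume without loss that $\partial D_j\le0$. The same induction gives $D_i<0$ and $\omega_i\le-C_2\theta h^2/2$ over the next $2k$ indices, or up to the end of the sample. There
$$\partial^2D_i\le-b_i(-1)C_2\theta h^2/2+C_1\theta .$$
So $D_{j+2k}\le D_j$ and $\partial D_{j+2k}\le0$ whenever $j+2k\le n$. Iterating gives $D_n<0$. However, (S.4) and (S.11) show that $D_0$ and $D_n$ are positive. This proves (S.17).

*Step 4: the slope of $D$.* We now work in $[d,1-d]$, where $|\omega_j|\le ah^2$ with $a=(C_2+1)\theta$. By (S.12), (S.15) and (S.16), the averages of $|\partial^2D|$ and $|\Xi|$ over any interval of at least $nh\alpha$ indices are $O(\theta)$. Thus $\partial D$ oscillates by $O(\theta h)$ over any $k$ consecutive indices. By (S.17) its mean over these indices is also $O(\theta h)$. Hence $|\partial D|\le C\theta h$.

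Let $j_0=\lceil nt_0\rceil$. Partition the indices into blocks $I$ of size between $nh\alpha$ and $3nh\alpha$, with a cut between $j_0-1$ and $j_0$. By (S.11), $\omega=D+A-B+O(n^{-c}\alpha h^2)$. On each block it therefore oscillates by at most
$$C\{\theta h\cdot\alpha h+\nu\sqrt{L\alpha h}+n^{-c}\alpha h^2\}=O(n^{-c}\theta h^2).$$
Use the bounds $b_j(\pm a)$ on $R_j(\omega)/\omega$ together with (S.12). For any point $t_I$ of the block, (S.16) gives
$$\frac1{|I|}\Big|\sum_{j\in I}\Xi_j\Big|\le C\{\theta(n^{-c}+\theta+|t_I-t_0|)+h^2\}.\tag{S.18}$$

Set $\Xi=0$ outside $[d,1-d]$. Inside this interval, $D+h^2K*\Xi$ is $O(\theta h^2)$ and is annihilated by $1-h^2\partial^2$. It is therefore a combination of $e^{j/m}$ and $e^{-j/m}$, and its slope at $j_0$ is $O(\theta he^{-c/h})$.

The weight of $\Xi_j$ in $h^2\partial(K*\Xi)_{j_0}$ is $O(n^{-1}e^{-|j-j_0|/m})$. It is exactly exponential in $j$ on each side of the cut, so it varies by a factor $1+O(\alpha)$ within a block. Summing (S.18) over the blocks,
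$$|\partial D_{j_0}|\le Ch\{\theta(n^{-c}+\theta+h)+h^2\}=o(\alpha h+h^2).$$

Finally, $F=G-su+A+D$ and $\hat f(t_0)=\partial F_{j_0}$. Hence
$$\hat f(t_0)=f_0(t_0)+h^2f_0''(t_0)+\nu\sqrt n\,(K*\xi)_{j_0}-h^2(\partial K*\zeta)_{j_0}+o(\alpha h+h^2).$$
The fourth term is $o_P(\alpha h)$ by (S.14). The third is normal with the variance in (S.13). Since $\alpha h\sim\sigma/(\beta\sqrt{Nh_n})$, the theorem follows. ∎

### Proof of Theorem 4

Let $P$ attain its maximum $M$ at $w^*$. The proof of Theorem 1 shows that $M\to\infty$ and $p(0)>0>p(\Lambda)$. So $w^*$ is an interior point, and $|p(w^*)|$ is at most one jump of $p$, which is $O(\rho\sqrt L)$.

Define a $C^2$ function $Q$ by
$$Q''=-\psi(P),\qquad Q(w^*)=M,\qquad Q'(w^*)=0 .$$
Apply Lemma 3 with $S=\Lambda$ and $6c<3\kappa-2$. Since $\rho\Lambda^2\asymp n^{2-3\kappa}$,
$$|p-Q'|\le n^{-c}|Q'|+Cn^{-c}/\Lambda .\tag{S.19}$$
As $\int_0^\Lambda|p|\le C\sqrt L$, integration gives $|P-Q|\le Cn^{-c}\sqrt L$. Hence $Q''=-(1+o(1))\psi(Q)$ uniformly. The function $Q$ is strictly monotone on each side of $w^*$. Multiplying by $Q'$ and integrating from $w^*$,
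$$Q'^2=(1+o(1))\{2\Psi(Q)-2\Psi(M)\}.$$

Define $\vartheta(w)\in[0,\pi/2)$ by $\Psi(Q(w))=\Psi(M)/\cos^2\vartheta(w)$. For $w\ne w^*$ we obtain
$$|Q'|=(1+o(1))\sqrt{2\Psi(M)}\tan\vartheta,\qquad\Big|\frac{dw}{d\vartheta}\Big|=\frac{2+o(1)}{\sqrt{2\Psi(M)}}\cdot\frac{\Psi(Q)}{\psi(Q)}.$$
Where $Q\ge M-1$, we have $M\Psi(Q)/\psi(Q)\to1$ uniformly. Where $Q<M-1$, the ratio $\Psi(Q)/\psi(Q)$ is bounded and
$$\frac\pi2-\vartheta\le C\sqrt{\Psi(M)/\Psi(M-1)}\le Ce^{-M/3}.$$
Integrating in $\vartheta$ therefore gives, uniformly in $w$,
$$|w-w^*|=\frac{2\{\vartheta(w)+o(1)\}}{M\sqrt{2\Psi(M)}} .$$

By (S.4) and Lemma 3, $Q(0)$ and $Q(\Lambda)$ are bounded, so $\vartheta\to\pi/2$ at both ends. It follows that
$$\Lambda M\sqrt{2\Psi(M)}\to2\pi,\qquad w^*/\Lambda\to\tfrac12,\qquad\vartheta(t\Lambda)\to\pi|t-\tfrac12| .$$
Since $\log\Psi(M)\sim-M^2/2$, the first limit gives $M\sim2\sqrt{\log N}$. With (S.19), we conclude that uniformly on compact subsets of $(0,1)$,
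$$\hat f(t)=-s\Lambda\,p(t\Lambda)=-\frac{2\pi s}{M}\{\cot(\pi t)+o(1)\}.$$
Substituting $s$ from (S.1) completes the proof. ∎

## References

Anevski, D. and O. Hössjer (2006). A general asymptotic scheme for inference under order restrictions. *Annals of Statistics* 34, 1874–1930.

Bagchi, P., M. Banerjee and S. Stoev (2016). Inference for monotone functions under short- and long-range dependence: confidence intervals and new universal limits. *Journal of the American Statistical Association* 111, 1634–1647.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics* 42, 2340–2381.

Pal, J. K. and M. Woodroofe (2007). Large sample properties of shape restricted regression estimators with smoothness adjustments. *Statistica Sinica* 17, 1601–1616.

Robertson, T., F. T. Wright and R. Dykstra (1988). *Order Restricted Statistical Inference*. New York: Wiley.

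Srivastava, R. and D. Sengupta (2023). A semi-parametric model for assessing the effect of temperature on ice accumulation rate from Antarctic ice core data. arXiv:2309.03782.

Tantiyaswasdikul, C. and M. Woodroofe (1994). Isotonic smoothing splines under sequential designs. *Journal of Statistical Planning and Inference* 38, 75–87.

Wang, H., M. C. Meyer and J. D. Opsomer (2013). Constrained spline regression in the presence of AR(p) errors. *Journal of Nonparametric Statistics* 25, 809–827.

Wu, J., M. C. Meyer and J. D. Opsomer (2015). Penalized isotonic regression. *Journal of Statistical Planning and Inference* 161, 12–24.

Zhao, O. and M. Woodroofe (2012). Estimating a monotone trend. *Statistica Sinica* 22, 359–378. arXiv:0812.3188.
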